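# The Minimal Penalty for Selecting Latent Groups with the Pairwise Adaptive Group Fused Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how small the penalty can be in the information criterion that tunes the pairwise adaptive group fused Lasso. The setting is a linear panel with Gaussian errors, exogenous standardized regressors, and a fixed number of well separated groups of comparable size. With one regressor whose sample variance is common to all individuals, and weight exponent $\kappa$, the minimal penalty is $N^{\theta+o(1)}/(NT)$, where $\theta=\min(\kappa,2)/(\kappa+1)$. Below this level the selected number of groups grows like a power of $N$, although the true partition lies on the solution path. The exponent is largest at the customary choice $\kappa=2$. For that choice, the published consistency condition is sufficient when $T$ grows like a power of $N$ above $2/3$, and insufficient for powers below $2/3$. The same holds with an independent Gaussian regressor. Sufficient penalties are also derived for several regressors. Smoothing the weights lowers the exponent to zero in every fixed dimension.

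**Key Words:** *adaptive weights, classification, information criterion, minimal penalty, pairwise adaptive group fused Lasso.*

**JEL Classification:** C33, C38, C52.

## 1 Introduction

Latent group models let a researcher pool similar individuals in a panel without knowing beforehand which ones are similar. The pairwise adaptive group fused Lasso (PAGFL) of Mehrabani (2023) estimates such models by a convex program that does not take the number of groups as an input. Varying its tuning parameter produces a path of partitions. An information criterion then picks one, charging $\rho_{NT}$ for each group-specific coefficient. The estimated number of groups therefore rests on the choice of $\rho_{NT}$.

The literature offers two sufficient conditions for this choice. Mehrabani (2023, Theorem 3.6) asks for $N\rho_{NT}\to\infty$. Gu and Volgushev (2019), who fuse scalar effects in quantile regression, and Haimerl et al. (2025), who extend the PAGFL to time-varying slopes, require $T\rho_{NT}\to\infty$ in our normalization. Under the second condition, one extra group costs more than the gain from fitting every individual separately. Large penalties have a price: Nishi (2025) shows for K-means that they can conceal small groups. To our knowledge, no necessary rate is available for the PAGFL.

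We show that neither condition gives the right scale. For one regressor with a common sample variance, Gaussian errors, and the usual inverse-square weights, the critical penalty is
$$\rho_{NT}=\frac{N^{o(1)}}{N^{1/3}\,T}.$$
The condition $T\rho_{NT}\to\infty$ can thus be relaxed by a factor $N^{1/3-o(1)}$, and by no higher power of $N$. The condition $N\rho_{NT}\to\infty$ is insufficient in short panels, which gives a counterexample to Theorem 3.6 of Mehrabani (2023). In this scalar model we find the critical power for every weight exponent. We also give sufficient penalties for several regressors, and show that a small change in the weights removes the polynomial factor. Our sufficient conditions use stronger distributional assumptions than the papers above.

The notion of a minimal penalty, with a jump in the selected dimension below it, is due to Birgé and Massart (2007). Recovery theorems for weighted convex clustering, such as that of Sun et al. (2021), place the true partition on the path. The difficulty here is to control all the other partitions on it. Radchenko and Mukherjee (2017) study the univariate path with equal weights. Our lower bound extends the order preservation result of Chiquet et al. (2017). It also uses the divergence idea of Stein (1981), which Tibshirani and Taylor (2012) and Tan and Witten (2015) apply to fusion penalties with fixed weights. Adding a constant to the denominator of an adaptive weight is a familiar device (Candès et al. (2008)). What is new is its effect on the minimal penalty.

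Section 2 sets out the model and the criterion. Section 3 states the main results, Section 4 applies them to the penalties in current use, and Section 5 concludes. The Appendices contain the proofs.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $x_+=\max(x,0)$, and "w.p.a.1" for "with probability approaching one". Limits are taken as $N\to\infty$, with $T$ depending on $N$. We write $a\preceq b$, or $b\succeq a$, if for every fixed $\zeta>0$, w.p.a.1, $a\le N^\zeta b$ simultaneously over all individuals, sets and tuning parameters under consideration. Numbered references to Mehrabani (2023) follow the manuscript of December 2022.

## 2 Model and Penalized Estimation

### 2.1 The Model

The data satisfy
$$y_{it}=\beta_i^{0\prime}x_{it}+\eta_i+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{2.1}$$
with $x_{it}\in\mathbb R^p$ and fixed effects $\eta_i$. An unknown partition $\mathcal G^0$ divides the individuals into $K_0$ groups. Group $k$ has $N_k$ members and slope $\alpha_k^0$, and $J_{\min}=\min_{k\ne l}\|\alpha^0_k-\alpha^0_l\|$. A tilde denotes deviation from the individual's time average. Let $Q_i=T^{-1}\sum_t\tilde x_{it}\tilde x_{it}'$, and let $\dot\beta_i$ be the individual least squares estimator.

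### 2.2 Penalized Least Squares and the Information Criterion

For $\lambda\ge0$, the PAGFL minimizes
$$\frac1T\sum_{i,t}(\tilde y_{it}-\beta_i'\tilde x_{it})^2+\frac\lambda N\sum_{i<j}\dot w_{ij}\|\beta_i-\beta_j\|.\tag{2.2}$$
Its *standard weights* are $\dot w_{ij}=\|\dot\beta_i-\dot\beta_j\|^{-\kappa}$ with $\kappa>0$. We also consider the *smoothed weights*
$$\dot w_{ij}=\big(\|\dot\beta_i-\dot\beta_j\|^2+T^{-1}\big)^{-\kappa/2}.\tag{2.3}$$
The weights are standard unless stated otherwise.

Individuals with equal estimates form a *cluster*. Let $\widehat{\mathcal G}_\lambda$ be the partition into clusters and $\widehat K_\lambda$ their number. Least squares within each cluster gives the post-Lasso estimates $\hat\beta_i^{\rm post}$, with mean squared residual $\hat\sigma^2_\lambda$. The selected tuning parameter $\hat\lambda$ is any minimizer over $\lambda\ge0$ of
$$IC(\lambda)=\hat\sigma^2_\lambda+\rho_{NT}\,p\,\widehat K_\lambda.\tag{2.4}$$

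## 3 Asymptotic Properties of the Information Criterion

### 3.1 Assumptions

**Assumption 1** *(i) The regressors are nonrandom, and the $u_{it}$ are i.i.d. $N(0,\sigma^2)$.*

*(ii) $s_N:=\max_i\|Q_i-I_p\|\to0$.*

*(iii) $p$, $\kappa$, $\sigma$ and $K_0\ge2$ are fixed, and $N_k/N\to\tau_k>0$ for each $k$.*

**Assumption 2** *(i) $TJ_{\min}^2/\ln N\to\infty$. (ii) $\rho_{NT}\ge0$ and $\rho_{NT}/J_{\min}^2\to0$.*

Random regressors that are independent of the errors are covered by conditioning. We call $s_N=0$ a *common design*. After standardization, it arises when all individuals face the same regressors, or when each is treated in the same number of periods. For i.i.d. $N(0,I_p)$ regressors with $\ln N=o(T)$, we have $s_N=O_p(\sqrt{\ln N/T})$. Assumption 2(ii) serves only to exclude underfitting.

Under these assumptions the path itself is well behaved.

**Proposition 3.1** *Under Assumptions 1 and 2(i), with either choice of weights, w.p.a.1 every $\widehat{\mathcal G}_\lambda$ is a refinement or a coarsening of $\mathcal G^0$, and $\widehat{\mathcal G}_\lambda=\mathcal G^0$ for some $\lambda$.*

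### 3.2 Inconsistency below the Minimal Penalty

The next theorem gives the lower bound. Put $\theta_\kappa=\min(\kappa,2)/(\kappa+1)$.

**Theorem 3.2** *Let Assumptions 1 and 2 hold, with $p=1$ and standard weights. Consider either of the following cases:*

*(i) $s_N=0$, and $R_N=N^{\theta_\kappa}$;*

*(ii) $\kappa=2$, $s_N\le N^{-c}$ for some $c>0$, and $R_N=\min\{N^{2/3},(N/s_N)^{1/2}\}$.*

*If $NT\rho_{NT}\le N^{-\epsilon}R_N$ for some $\epsilon>0$, then $\widehat K_{\hat\lambda}\succeq N^{1-\theta_\kappa}$, and w.p.a.1 the post-Lasso estimates at $\hat\lambda$ satisfy*
$$\frac1N\sum_i|\hat\beta_i^{\rm post}-\beta_i^0|^2\ge\frac{\sigma^2}{2T}.$$

The oracle estimator has mean squared error $O_p(1/(NT))$. Below the minimal penalty, the selected estimator keeps at least half the error of running $N$ separate regressions.

The exponent has the following interpretation. Measure slopes in units of $\sigma/\sqrt T$, and let $\gamma$ be the rescaled tuning parameter in (A.1) below. A true group remains substantially split until $\gamma$ reaches about $N^{-\max(1,\kappa-1)}$. Until then, the sum of squared residuals is lower than at the truth by order $N$. Meanwhile, the singular weights fuse neighbors so strongly that only about $\gamma^{-1/(\kappa+1)}$ clusters remain. The gain per cluster therefore reaches $N^{\theta_\kappa}$.

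### 3.3 Consistency above the Minimal Penalty

Define $\theta$ by any applicable row of the following table.

| Case | Weights | Restrictions | $\theta$ |
|---|---|---|---|
| (a) | standard | $\kappa\le p+1$, $s_N=0$ | $\big(1-\frac p{\kappa+1}\big)_+$ |
| (b) | standard | $\kappa\le p+1$ | $1-\frac p{\max(\kappa,p)+1}$ |
| (c) | standard | $p=1$, $\kappa>2$ | $\frac2{\kappa+1}$ |
| (d) | smoothed | none | $0$ |

**Theorem 3.3** *Let Assumptions 1 and 2 hold. In each of the cases (a)–(d), if $NT\rho_{NT}\ge N^{\theta+\epsilon}$ for some $\epsilon>0$, then $P(\widehat{\mathcal G}_{\hat\lambda}=\mathcal G^0)\to1$.*

For $p=1$ and a common design, cases (a) and (c) give $\theta=\theta_\kappa$. The two theorems therefore match for every $\kappa>0$. The function $\theta_\kappa$ has its unique maximum at $\kappa=2$, so the customary weights need the largest penalty.

An exponent $\theta=0$ is also sharp, because $\lambda=0$ beats the true partition when $NT\rho_{NT}\to0$; see (A.3). For $\kappa=2$ and a common design, the critical exponent is thus $2/3$ for $p=1$, between $0$ and $1/3$ for $p=2$, and $0$ for $p\ge3$.

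## 4 Illustrations

Mehrabani (2023) and Haimerl et al. (2025) implement their criteria with a constant multiple of $\ln(NT)/\sqrt{NT}$. We call this the *default penalty*. We call a penalty *consistent* if $P(\widehat{\mathcal G}_{\hat\lambda}=\mathcal G^0)\to1$.

**Corollary 4.1** *Let the errors and groups be as in Assumption 1, with fixed distinct slopes, $\kappa=2$, and $T=\lceil N^\omega\rceil$ for some $\omega>0$. Let the design be common, or let the regressors be i.i.d. $N(0,I_p)$ and independent of the errors. In (i)–(iii), take $p=1$ and standard weights.*

*(i) If $\omega>2/3$, every penalty with $\rho_{NT}\to0$ and $N\rho_{NT}\to\infty$ is consistent.*

*(ii) If $\omega<2/3$, the penalty $\rho_{NT}=\ln N/N$ gives $\widehat K_{\hat\lambda}\succeq N^{1/3}$.*

*(iii) The default penalty is consistent if $\omega>1/3$. In a common design with $\omega<1/3$, it gives $\widehat K_{\hat\lambda}\succeq N^{1/3}$.*

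*(iv) If $p\ge2$, or if the weights are smoothed, the default penalty is consistent for every $\omega>0$.*

**Remark 4.1** *The failures in (ii) and (iii) satisfy the hypotheses of Theorem 3.6 of Mehrabani (2023). Assumptions A.1, A.2(i) and A.3 of that paper follow from normality and $s_N\to0$, and both penalties satisfy its Assumption A.6. Its Assumption A.5 concerns underfitted models and must be read with $K<K_0$. It holds because the slopes are fixed and all $\tau_k$ are positive. The tuning parameter corresponding to $\bar\gamma$ in Lemma A.2 below meets its Assumptions A.2(ii)–(iii) and yields the true partition. The proof of Theorem 3.2 exhibits a smaller tuning parameter with a lower criterion value.*

## 5 Conclusion

In a Gaussian panel with one regressor, a common design and a fixed number of comparable, well separated groups, the minimal penalty for the PAGFL is $N^{\theta_\kappa+o(1)}/(NT)$. The polynomial factor is caused by the singularity of the adaptive weights. The weights (2.3) remove it, and the program stays convex.

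The results concern the exact least squares path and the criterion (2.4). They do not cover the penalized GMM estimator, or versions that merge small clusters before evaluating the criterion. For $\kappa=2$, two exponents remain undetermined: that for $p=2$, and that for a random scalar regressor with $\omega<2/3$. In the latter case our bounds are $1/2+\omega/4$ and $2/3$. We also do not claim that case (b) is sharp for $p\ge3$.

## Appendix A Preliminaries

Write $L=\ln N$, $s=s_N$ and $\Delta=\sqrt TJ_{\min}/\sigma$, so that $\Delta/\sqrt L\to\infty$. Let
$$Y_i=\sqrt T\dot\beta_i/\sigma=\mu_i+Z_i,\qquad\mu_i=\sqrt T\beta_i^0/\sigma.$$
The $Z_i\sim N(0,Q_i^{-1})$ are independent, with densities $\phi_i$. With $b_i=\sqrt T\beta_i/\sigma$ and $\gamma=\lambda(\sqrt T/\sigma)^{\kappa+1}/(2N)$, the problem (2.2) is equivalent to minimizing
$$\frac12\sum_i(b_i-Y_i)'Q_i(b_i-Y_i)+\gamma\sum_{i<j}w_{ij}\|b_i-b_j\|.\tag{A.1}$$
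Here $w_{ij}=w(Y_i-Y_j)$, where $w(y)$ is $\|y\|^{-\kappa}$ or $(\|y\|^2+\sigma^{-2})^{-\kappa/2}$. Put $w(U,V)=\sum_{i\in U,j\in V}w_{ij}$. The minimizer $b$ is characterized by
$$Q_i(Y_i-b_i)=\gamma\sum_{j\ne i}w_{ij}z_{ij},\tag{A.2}$$
where $z_{ij}=-z_{ji}$, $\|z_{ij}\|\le1$, and $z_{ij}=(b_i-b_j)/\|b_i-b_j\|$ if $b_i\ne b_j$.

For a partition $\mathcal G$, let $S(\mathcal G)=\sum_{C\in\mathcal G}\min_a\sum_{i\in C}(Y_i-a)'Q_i(Y_i-a)$. Minimizing (2.4) amounts to minimizing
$$S(\widehat{\mathcal G}_\lambda)+p\,\sigma^{-2}NT\rho_{NT}\widehat K_\lambda.\tag{A.3}$$
Since $S(\mathcal G^0)$ is chi-squared with $p(N-K_0)$ degrees of freedom, it equals $pN(1+o_p(1))$.

We work on the event $\Omega=\{\max_i\|Z_i\|\le2\sqrt L\}$, which holds w.p.a.1. On $\Omega$, weights between different true groups are at most $(\Delta/2)^{-\kappa}$. The letter $G$ denotes a true group and $n$ its size. When $G$ is fixed, we translate so that $Y_i=Z_i$ on $G$.

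Let $m(y)=Ne^{-\|y\|^2/2}$ and $r_a=\sqrt{2aL}$. Because $s\to0$,
$$N\phi_i(y')=N^{o(1)}m(y)\quad\text{uniformly for }\|y\|\le3\sqrt L,\ \|y'-y\|\le5.\tag{A.4}$$

**Lemma A.1** *(i) Let $p=1$. For $|y|\le3\sqrt L$ and intervals $I\subset[y-2,y+2]$, the count $n_I=\#\{i\in G:Z_i\in I\}$ satisfies $1+n_I\preceq1+m(y)|I|\preceq1+n_I$.*

*(ii) Let $p=1$. The spacing between the $k$th and $(k+1)$th smallest $Z_i$ in $G$ is $\preceq1/\min(k,n-k)$.*

*(iii) Take $A=\{i\in G:\|Z_i\|\le r_a\}$ and $m=N^{1-a}$ for fixed $a\in(0,1)$. For $p=1$, also allow $A=\{i\in G:Z_i\le0\}$ and $m=N$. Then $|G\setminus A|\preceq m$. Moreover, $w(A,G\setminus A)\preceq Nm$ if $\kappa\le p+1$ or the weights are smoothed, and $w(A,G\setminus A)\preceq Nm+m^\kappa$ if $p=1$.*

*Proof.* Part (i) follows from (A.4), Chernoff's inequality, and a union bound over endpoints in $N^{-2}\mathbb Z$.

For (ii), let $y$ be the $k$th smallest value. Summing (i) over unit intervals on the side of $y$ away from zero gives $\min(k,n-k)\preceq1+m(y)$. The spacing contains no points and has length at most $4\sqrt L$. By (i), its length is therefore $\preceq1/(1+m(y))$.

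In (iii), the first claim follows from the Gaussian tail bound and Markov's inequality. Hence pairs at distance above one contribute $\preceq Nm$, as do all pairs under smoothed weights. If a pair in $A\times(G\setminus A)$ is within distance $t\le1$, both points are within $t$ of the boundary. The expected number of such pairs is thus at most $N^{o(1)}m^2t^{p+1}$. So w.p.a.1 none is closer than $t_0=N^{-\zeta}m^{-2/(p+1)}$. Summing over dyadic $t\in[t_0,1]$, the remaining pairs have expected total weight at most $N^{o(1)}m^2\max(1,t_0^{p+1-\kappa})$. Markov's inequality completes the proof. ∎

Put $\bar\gamma=C_0L^{(\kappa+1)/2}/N$, with $C_0$ a sufficiently large constant. For $i\in G$, define
$$f_i=-\gamma\sum_{j\notin G}w_{ij}z_{ij},\qquad X_i=Z_i+f_i+(Q_i-I_p)(Z_i-b_i).$$
Then $\|f_i\|\le\gamma N(\Delta/2)^{-\kappa}$, and (A.2) becomes
$$X_i-b_i=Q_i(Z_i-b_i)+f_i=\gamma\sum_{j\in G\setminus\{i\}}w_{ij}z_{ij}.\tag{A.5}$$

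**Lemma A.2** *On $\Omega$, for large $N$, the following hold.*

*(i) If $\gamma\ge\bar\gamma$, then $b$ is constant on each true group.*

*(ii) If $\gamma\le\bar\gamma$, no cluster meets two true groups. Uniformly in such $\gamma$ and in $i\in G$, we have $\|b_i\|\le3\sqrt L$ and $\|X_i-Z_i\|=o(\sqrt L)$. Also,*
$$\sum_{i\in G}(\|b_i\|-t)_+\le\sum_{i\in G}(\|X_i\|-t)_+\qquad\text{for all }t\ge0.\tag{A.6}$$

*Proof.* (i) Let $\bar b=(\sum_GQ_i)^{-1}\sum_GQ_ib_i$ and $V=\sum_{i<j\in G}\|b_i-b_j\|$. Then $\sum_G\|b_i-\bar b\|\le4V/n$ and $\sum_G(b_i-\bar b)'Q_ib_i\ge0$. Take the inner product of (A.5) with $b_i-\bar b$ and sum over $G$. This gives
$$\gamma(5\sqrt L)^{-\kappa}V\le\frac4n\Big(3\sqrt L+\gamma N(\Delta/2)^{-\kappa}\Big)V.$$
Since $\Delta/\sqrt L\to\infty$, it follows that $V=0$ for $\gamma\ge\bar\gamma$.

(ii) Let $\Phi(x)=(\|x\|-t)_+$. Choose subgradients $\psi_i\in\partial\Phi(b_i)$ that agree whenever the $b_i$ agree. By (A.5) and the monotonicity of subgradients,
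$$\sum_G\{\Phi(X_i)-\Phi(b_i)\}\ge\sum_G\psi_i'(X_i-b_i)=\gamma\sum_{i<j\in G}w_{ij}z_{ij}'(\psi_i-\psi_j)\ge0.$$
This is (A.6). In particular,
$$\max_G\|b_i\|\le\max_G\|X_i\|\le(2+o(1))\sqrt L+s\max_G\|b_i\|.$$
The bounds on $b_i$ and $X_i$ follow. Distinct groups share no fitted value because $\Delta>6\sqrt L$. ∎

Proposition 3.1 follows, with the true partition attained at $\gamma=\bar\gamma$.

## Appendix B Proof of Theorem 3.2

In this appendix $p=1$, $q_i=Q_i$ and $m_i=m(Z_i)$. We fix a nonrandom $\gamma\in(0,1/N]$ and put $\delta=\gamma^{1/(\kappa+1)}$. Let $\check b$ minimize (A.1) subject to $b_i\le b_j$ whenever $Y_i<Y_j$. We first count the clusters of $\check b$, and then show that $\check b=b$.

Under the constraint the penalty is linear. Hence $\check b$ is the $q$-weighted isotonic regression of
$$v_i=Y_i+\frac\gamma{q_i}\sum_{j\ne i}\operatorname{sgn}(Y_j-Y_i)w_{ij}.$$
Its value on a cluster $C$ is the weighted average
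$$\operatorname{Av}(C)=\frac{\sum_{l\in C}q_lY_l+\gamma\sum_{l\in C}\sum_{j\notin C}\operatorname{sgn}(Y_j-Y_l)w_{lj}}{\sum_{l\in C}q_l}.\tag{B.1}$$

Label the individuals so that $Y_1<\dots<Y_N$. Then $\check b_i=\min_{k\ge i}\max_{a\le i}\operatorname{Av}([a,k])$ (Robertson et al. (1988), Chapter 1). The sum $\sum_{j>k}w_{lj}$ increases in $l\le k$, so
$$\check b_i\le Y_k+2\gamma\,\frac{w([i,k],(k,N])}{k-i+1}\qquad\text{for every }k\ge i.\tag{B.2}$$
There is a symmetric lower bound. Taking $k$ at the end of the true group of $i$ gives $|\check b_i-\mu_i|\le3\sqrt L$ on $\Omega$. Thus each cluster of $\check b$ lies in one true group.

**Lemma B.1** *The number of clusters of $\check b$ is $\preceq1/\delta$.*

*Proof.* We use the original labels here. Fix $i$ and all $Z_l$ with $l\ne i$, and regard $\check b_i$ as a function of $Z_i$.

Away from ties, this function is locally Lipschitz, because isotonic regression is a projection. It also extends continuously across a tie $Y_i=Y_j$. To see this, let $b^\dagger$ solve the problem at the tie, with the $(i,j)$ penalty replaced by the constraint $b_i=b_j$. It is feasible on both sides of the tie, so the optimal value stays bounded. Since $w_{ij}\to\infty$, this forces $\check b_i-\check b_j\to0$. Every limit point of $\check b$ is then feasible at the tie and no worse than $b^\dagger$. By strict convexity it equals $b^\dagger$.

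Differentiating (B.1), with $C$ the cluster of $i$, gives almost everywhere
$$d_i:=\frac{\partial\check b_i}{\partial Z_i}=\frac{q_i+\gamma\kappa\sum_{j\notin C}|Y_i-Y_j|^{-\kappa-1}}{\sum_{l\in C}q_l}>0.\tag{B.3}$$
On $\Omega$, the value $\check b_i$ stays in an interval of length $6\sqrt L$. Integrating over $Z_i$ first, we obtain $E[\mathbf 1_\Omega\,d_i/\phi_i(Z_i)]\le6\sqrt L$. By (A.4) and Markov's inequality,
$$\sum_i d_i/m_i\preceq1.\tag{B.4}$$

The clusters occupy disjoint intervals of $Y$-values, so at most $4K_0\sqrt L/\delta$ of them are wider than $\delta$. Fix $\zeta>0$. By (A.4) and Markov's inequality, the number of individuals with $m_i\le N^\zeta/\delta$ is $\preceq N^\zeta/\delta$. This also bounds the number of clusters that contain one.

Let $C$ be any remaining cluster, and let $i\in C$. By Lemma A.1(i), the interval of length $\delta$ just to the right of $C$ contains $\succeq m_i\delta$ points. They lie outside $C$ and within $2\delta$ of $Y_i$. Hence (B.3) gives $d_i\succeq m_i\delta/|C|$, and so $\sum_{i\in C}d_i/m_i\succeq\delta$. By (B.4), the number of such clusters is $\preceq1/\delta$. Since $\zeta$ is arbitrary, the lemma follows. ∎

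From now on the individuals are sorted by $Y_i$. For $W=Y$, the next lemma is the order preservation result of Chiquet et al. (2017).

**Lemma B.2** *Let $W\in\mathbb R^N$ have unweighted isotonic regression $\widehat W$, and put $\pi_k=\sum_{l\le k}(W_l-\widehat W_l)\ge0$. If $\pi_k\le\gamma w_{k,k+1}$ for all $k<N$, then the minimizer of*
$$\frac12\sum_i(b_i-W_i)^2+\gamma\sum_{i<j}w_{ij}|b_i-b_j|\tag{B.5}$$
*is nondecreasing.*

*Proof.* Summation by parts shows that, up to a constant, (B.5) equals
$$\frac12\sum_i(b_i-\widehat W_i)^2+\sum_{i<j}\big\{a^+_{ij}(b_j-b_i)_++a^-_{ij}(b_i-b_j)_+\big\},$$
where $a^\pm_{ij}=\gamma w_{ij}\pm\pi_i\mathbf 1(j=i+1)\ge0$. Replace $t_+$ by a convex $C^1$ approximation $\Psi(t)$ that vanishes for $t\le0$, and minimize over nondecreasing vectors. At the minimizer, the gradient has entries
$$g_k=b_k-\widehat W_k+\sum_{j<k}a^+_{jk}\Psi'(b_k-b_j)-\sum_{j>k}a^+_{kj}\Psi'(b_j-b_k).$$
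We have $a^+_{j,k+1}\le a^+_{jk}$ for $j<k$, and $a^+_{k+1,j}\ge a^+_{kj}$ for $j>k+1$. Therefore $b_k=b_{k+1}$ implies $g_k\ge g_{k+1}$.

In a maximal block of equal values, the first coordinate may be lowered and the last may be raised. So the first entry of $g$ in the block is nonpositive and the last is nonnegative. All entries must then vanish, and by convexity the constrained minimizer is the global one. Let $\Psi$ tend uniformly to $t_+$ to finish. ∎

**Lemma B.3** *We have $\check b=b$ if $s=0$. The same holds w.p.a.1 if $\kappa=2$ and $\max\{s,\,sN\delta^2,\,\gamma N\}\le N^{-c}$ for some $c>0$.*

*Proof.* Set $W_i=Y_i+(q_i-1)(Y_i-\check b_i)$. The quadratic parts of (A.1) and (B.5) have the same gradient at $\check b$. Thus $\check b$ also minimizes (B.5) over nondecreasing vectors. If Lemma B.2 applies, $\check b$ minimizes (B.5) globally, and hence also (A.1). For $s=0$, all $\pi_k$ vanish and we are done.

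In the second case, let $\ell_i=\delta+\sqrt{\gamma m_i}=o(1)$ and $h_i=1+m_i\ell_i$. We first show that
$$|\check b_i-Y_i|\preceq\ell_i+\gamma N.\tag{B.6}$$
By Lemma A.1(i), the interval $[Y_i+\ell_i,Y_i+2\ell_i]$ has an empty open subinterval of length $t_0\succeq\ell_i/h_i$. Let $k$ be the last point to the left of that subinterval. Then $k-i+1\succeq h_i$.

In $w([i,k],(k,N])$, pairs at distance above one contribute at most $(k-i+1)N$. No pair is closer than $t_0$, and the number within distance $t\le1$ is $\preceq(1+m_it)^2$. By dyadic summation, these close pairs contribute $\preceq t_0^{-2}+m_i^2\preceq h_i^2/\ell_i^2$. Now (B.2) yields
$$\check b_i-Y_i\preceq\ell_i+\gamma N+\gamma h_i/\ell_i^2\le3\ell_i+\gamma N.$$
The lower bound is symmetric, which proves (B.6). Since $s\gamma N=sN\delta^3\le N^{-c}\delta$, we obtain $|W_i-Y_i|\preceq N^{-c}\ell_i$.

Suppose that $\pi_k>0$. Then $k$ and $k+1$ lie in one level set $[a,e]$ of $\widehat W$. Its value $\bar W$ satisfies $W_e\le\bar W\le W_a$, so
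$$Y_e-Y_a\le|W_a-Y_a|+|W_e-Y_e|=o(1).$$
Consequently $\ell_l=N^{o(1)}\ell_k$ throughout $[a,e]$. Both $Y_e-Y_a$ and $\max_{l\in[a,e]}|W_l-\bar W|$ are therefore $\preceq N^{-c}\ell_k$. Lemma A.1(i) now gives
$$\pi_k\preceq N^{-c}\ell_kh_k,\qquad Y_{k+1}-Y_k\preceq\ell_k/h_k.$$
Considering which term of $\ell_k$ is larger shows that $\ell_k^3\le8\gamma h_k$. Hence $\gamma w_{k,k+1}\succeq\gamma h_k^2/\ell_k^2\ge\ell_kh_k/8$. So w.p.a.1 the condition of Lemma B.2 holds for every $k$. ∎

*Proof of Theorem 3.2.* Take $\delta=N^{-\epsilon/2}R_N/N$. Then
$$\gamma=\delta^{\kappa+1}\le N^{-\max(1,\kappa-1)-\epsilon/2},$$
and in case (ii) also $sN\delta^2\le N^{-\epsilon}$. By Lemmas B.1 and B.3, the PAGFL has $\preceq1/\delta$ clusters at this $\gamma$. The penalty term in (A.3) is thus $\preceq N^{1-\epsilon/2}$.

We next bound $S$. By (A.5), the restriction of $b$ to $G$ minimizes
$$\frac12\sum_Gq_i(b_i-Z_i-f_i/q_i)^2+\gamma\sum_{i<j\in G}w_{ij}|b_i-b_j|,$$
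with the $f_i$ held fixed, and $\max_i|f_i|=o(1)$. Compare it with the vector $\sqrt{2/\pi}\operatorname{sgn}(Z_i)$. By Lemma A.1(iii), the fusion penalty of this vector is $\preceq\gamma N^{\max(2,\kappa)}\le N^{1-\epsilon/2}$. The law of large numbers then gives
$$\sum_Gq_i(Z_i-b_i)^2\le(1-2/\pi+o_p(1))n.$$
Refitting can only lower the left side. So the minimum of (A.3) is at most $(1-2/\pi+o_p(1))N$, and
$$S(\mathcal G^0)-S(\widehat{\mathcal G}_{\hat\lambda})\ge(2/\pi-o_p(1))N.\tag{B.7}$$

A coarsening of $\mathcal G^0$ cannot satisfy (B.7). By Proposition 3.1, the selected partition is a strict refinement. Let $\bar Z_i$ be the $q$-weighted mean of $Z$ over the cluster of $i$. Then
$$S(\mathcal G^0)\le\sum_iq_iZ_i^2=S(\widehat{\mathcal G}_{\hat\lambda})+\sum_iq_i\bar Z_i^2.$$
Since $\bar Z_i=\sqrt T(\hat\beta_i^{\rm post}-\beta_i^0)/\sigma$ and $2/\pi>1/2$, the error bound follows.

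Finally, inequality (C.6) below holds with $\theta=\theta_\kappa$ in both cases, and its proof does not use this appendix. Together with (B.7), it gives $\widehat K_{\hat\lambda}\succeq N^{1-\theta_\kappa}$. ∎

## Appendix C Proofs of Theorem 3.3 and Corollary 4.1

Fix a true group $G$, one of the cases (a)–(d), and $\gamma\le\bar\gamma$. Let $K_\gamma$ be the number of clusters in $G$. Let $M_\gamma$ be the number of members of $G$ outside its largest cluster. We bound $M_\gamma$ from above and $K_\gamma$ from below, uniformly in $\gamma$.

Define the core $A_0=\{i\in G:\|Z_i\|\le L^{1/4}\}$. W.p.a.1, $|G\setminus A_0|\le Ne^{-\sqrt L/4}$, so that $\bar\gamma|G\setminus A_0|\to0$.

**Lemma C.1** *Fix $a\in(0,1)$ and $\epsilon\in(0,1)$. Uniformly over $\gamma\le\bar\gamma$ with $\gamma n\ge(1+\epsilon)r_a^{\kappa+1}$, we have $M_\gamma\preceq N^{1-a}$. In case (c), we also have $\gamma M_\gamma^{\kappa-1}\preceq1$ for all $\gamma\le\bar\gamma$.*

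*Proof.* We begin with the last claim. Let $U$ consist of the members of $G$ whose fitted values are strictly above a median, so $|U|\le n/2$. Summing (A.5) over $U$ gives $\gamma w(U,G\setminus U)\le6\sqrt L|U|$. Suppose that $|U|\ge4$, and discard the $\lfloor|U|/4\rfloor$ smallest and the $\lfloor|U|/4\rfloor$ largest $Z_i$. The rest contains an adjacent pair with exactly one member in $U$. Lemma A.1(ii) gives $w(U,G\setminus U)\succeq|U|^\kappa$, so $\gamma|U|^{\kappa-1}\preceq1$. The same argument applies below the median.

For the first claim, let $r=r_a$, $m=N^{1-a}$ and $A=\{i\in G:\|Z_i\|\le r\}$. Let $b_*$ minimize $\sum_{j\in A_0}\|b_j-b_*\|$. By (A.6) with $t=0$,
$$\|b_*\|\le\frac2{|A_0|}\sum_G\|b_j\|=o(\sqrt L).$$
Put $D=\{i\in A:b_i\ne b_*\}$ and $D_0=D\cap A_0$. Define $\psi_i=(b_i-b_*)/\|b_i-b_*\|$ on $D$, and $\psi_i=\psi_*$ on $A\setminus D$. By the optimality of $b_*$, we can choose $\|\psi_*\|\le1$ so that $\sum_{A_0}\psi_j=0$. This implies $\|\psi_*\|\le2|D_0|/|A_0|$.

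Let $\xi_{ij}=z_{ij}'(\psi_i-\psi_j)\ge0$, with $\xi_{ii}=0$. For $i\in D$ and $j\in A$,
$$\xi_{ij}\ge1-\psi_i'\psi_j.$$
Indeed, equality holds if $b_j$ equals $b_i$ or $b_*$. Otherwise,
$$\xi_{ij}=\frac{\|b_i-b_*\|+\|b_j-b_*\|}{\|b_i-b_j\|}(1-\psi_i'\psi_j),$$
and the triangle inequality applies. Hence $\sum_{j\in A_0}\xi_{ij}\ge|A_0|$ for every $i\in D$.

Take the inner product of (A.5) with $\psi_i$ and sum over $A$:
$$\sum_A\psi_i'(X_i-b_i)\ge\gamma\sum_{i<j\in A}w_{ij}\xi_{ij}-\gamma w(A,G\setminus A).\tag{C.1}$$
Each term on the left is at most $\|\psi_i\|\,\|X_i-b_*\|$. The left side is therefore at most
$$(1+o(1))\,r\,\big(|D\setminus D_0|+3|D_0|\big).$$
On the right, keep only the pairs in $(D\setminus D_0)\times A_0$ and the pairs within $A_0$. The first term is then at least
$$(1-o(1))\,\gamma n\Big(r^{-\kappa}|D\setminus D_0|+\tfrac12(3L^{1/4})^{-\kappa}|D_0|\Big).$$
Since $\gamma n\ge(1+\epsilon)r^{\kappa+1}$ and $r/L^{1/4}\to\infty$, (C.1) yields $\epsilon r|D|/2\le\gamma w(A,G\setminus A)$.

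Now $M_\gamma\le|D|+|G\setminus A|$. Lemma A.1(iii) gives $M_\gamma\preceq m$ in cases (a), (b) and (d), and $M_\gamma\preceq m+\gamma m^\kappa$ in case (c). The latter suffices if $\gamma m^{\kappa-1}\le1$. Otherwise $M_\gamma\preceq\gamma^{-1/(\kappa-1)}<m$. ∎

Define $\nu=\max\{1,(\kappa+1)/p\}$ in case (a), $\nu=(\max(\kappa,p)+1)/p$ in cases (b) and (c), and $\nu=1$ in case (d).

**Lemma C.2** *Fix $a\in(0,1)$ and $\epsilon\in(0,1)$, and let $m=N^{1-a}$. Uniformly over $\gamma\le\bar\gamma$ with $\gamma n\le(1-\epsilon)r_a^{\kappa+1}$ and $\gamma m^\nu\le N^{-\epsilon}$, we have $K_\gamma\succeq m$.*

*Proof.* Let $r=r_a$, fix a unit vector $\iota$, and let $B$ be the unit ball centered at $r\iota$. For standard weights put $\mathcal N=\{j\in G:\|Z_j-r\iota\|\le2\}$. For smoothed weights put $\mathcal N=\emptyset$. In both cases $|\mathcal N|\preceq m$. For $j\notin\mathcal N$, the function $w(\cdot-Y_j)$ and each of its derivatives are bounded on $B$ by constants.

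*Step 1: regular points.* Call $i\in G$ *regular* if $Z_i\in B$ and
$$\#\{j\in G\setminus\{i\}:\|Z_j-Z_i\|\le t\}\le h_Nmt^p\qquad\text{for all }0<t\le3.$$
Apply (A.4) and Markov's inequality at dyadic $t\in[N^{-2},4]$. For a sufficiently large $h_N=N^{o(1)}$, the conditional probability that a point of $B$ is irregular tends to zero. Hence there are $\succeq m$ regular points.

The $k$th nearest member of $\mathcal N$ to a regular point is at distance $\succeq(k/m)^{1/p}$. Summing over $k$, for regular $i$,
$$\gamma\sum_{j\in\mathcal N\setminus\{i\}}w_{ij}\preceq\begin{cases}N^{-\epsilon}&\text{in case (a),}\\ N^{-\epsilon}m^{-1/p}&\text{otherwise.}\end{cases}\tag{C.2}$$
In case (a), $\nu\ge1$ and $\kappa/p\le\nu-1/p$. The same summation then gives, for all $U\subset\mathcal N\setminus\{i\}$,
$$\gamma\sum_{j\in U}\|Z_i-Z_j\|^{-\kappa-1}\preceq N^{-\epsilon},\qquad\gamma\sum_{j\in U}w_{ij}\preceq N^{-\epsilon}(|U|/m)^{1/p}.\tag{C.3}$$

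*Step 2: clusters containing regular points have small total size.* Let the cluster $C$, with fitted value $b_C$, contain a regular point $i$. In $\gamma\sum_jw_{ij}$, the core contributes at most $(1-\epsilon+o(1))r$. The rest of $G$ contributes $o(1)$, by (C.2) and $\bar\gamma|G\setminus A_0|\to0$. The other groups contribute $o(r)$. Thus (A.2) gives $\iota'b_C\ge\epsilon r/2$, and
$$C\subset H:=\{j\in G:\|b_j\|\ge\epsilon r/2\}.$$
By (A.6) with $t=\epsilon r/4$,
$$|H|\preceq\#\{j\in G:\|Z_j\|>\epsilon r/5\}\preceq N^{1-c},\qquad c=a\epsilon^2/25.$$
Hence $\gamma|H|\preceq N^{-c}$.

*Step 3: an equation for the members of $C$.* For $j\notin C$, let $e_j=(b_C-b_j)/\|b_C-b_j\|$. Define
$$F_C(y)=\gamma\sum_{j\notin C\cup\mathcal N}w(y-Y_j)e_j,\qquad y\in B,$$
where the sum includes the other groups. For regular $i\in C$, (A.2) reads
$$Q_i(Z_i-b_C)-F_C(Z_i)=\gamma\sum_{j\in\mathcal N\setminus C}w_{ij}e_j+\gamma\sum_{j\in C\setminus\{i\}}w_{ij}z_{ij}.\tag{C.4}$$

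For $j\in A_0$ and $y\in B$, we have $\nabla w(y-Y_j)=-\kappa r^{-\kappa-1}(\iota+o(1))$. Indices in $H$, in $G\setminus A_0$ and in other groups contribute $o(1)$ to the Jacobian of $F_C$. That Jacobian is therefore $-v\iota'+o(1)$ on $B$, where
$$v=\kappa\gamma r^{-\kappa-1}\sum_{j\in A_0\setminus H}e_j.$$
Here $\|v\|\le\kappa$. Also $\iota'v\ge0$, because $\iota'b_j<\epsilon r/2\le\iota'b_C$ for $j\in G\setminus H$. So the matrix $(I_p+v\iota')^{-1}=I_p-v\iota'/(1+\iota'v)$ has norm at most $1+\kappa$. For every $i\in G$ and $y,y'\in B$, it follows that
$$\|Q_i(y-y')-F_C(y)+F_C(y')\|\ge\frac{\|y-y'\|}{2+\kappa}.\tag{C.5}$$

*Step 4: each cluster holds few regular points.* Let $n_C$ be the number of regular points in $C$. We claim that
$$n_C\preceq1+N^{-\epsilon}|C\cap\mathcal N|+m\gamma|C|.$$

Consider case (a), where $Q_i=I_p$. Subtract the equations (C.4) for two regular points $i,i'\in C$. For $j\in\mathcal N\setminus C$,
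$$|w_{ij}-w_{i'j}|\le\kappa\|Z_i-Z_{i'}\|\big(\|Z_i-Z_j\|^{-\kappa-1}+\|Z_{i'}-Z_j\|^{-\kappa-1}\big).$$
By the first bound in (C.3), these terms contribute $o(\|Z_i-Z_{i'}\|)$. The second bound and (C.5) then give
$$\|Z_i-Z_{i'}\|\preceq N^{-\epsilon}(|C\cap\mathcal N|/m)^{1/p}+\min(\gamma|C|,1).$$
The claim follows from the regularity of $i$.

In the other cases, (C.2) bounds the right side of (C.4) in norm by a quantity $\preceq m^{-1/p}+\gamma|C|$. Since $(b_C,F_C)$ depends on the data, we need a uniform count.

Fix an integer $k$. Let $\mathcal F$ be the nonrandom class of pairs $(b,F)$ such that $\|b\|\le3\sqrt L$, the function $F$ satisfies (C.5), and its derivatives of orders $0$ to $k$ are bounded on $B$ by $C_kL^{(\kappa+1)/2}$. For a large constant $C_k$, this class contains every $(b_C,F_C)$.

Functions on $B$ with derivatives up to order $k$ bounded by $M$ have sup-norm $\varepsilon$-entropy $O((M/\varepsilon)^{p/k})$ (van der Vaart and Wellner (1996), Theorem 2.7.1). Given $\zeta>0$, we can therefore choose $k$ so that $\mathcal F$ contains a $1/N$-net of size at most $\exp(N^{\zeta/2})$.

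For a fixed member of the net and $t\le1$, consider
$$\#\{i\in G:Z_i\in B,\ \|Q_i(Z_i-b)-F(Z_i)\|\le t\}.$$
This is a sum of independent indicators. By (C.5), each confines $Z_i$ to a set of diameter $O(t)$, so the mean is at most $N^{o(1)}mt^p$. By Chernoff's inequality, the count exceeds six times its mean plus $N^\zeta$ with probability at most $2^{-N^\zeta}$. Take a union bound over the net and over dyadic $t$. As $\zeta$ is arbitrary, the count at $(b_C,F_C)$ is $\preceq1+m\min(t,1)^p$ for all $C$ and all $t\ge1/N$. This gives $n_C\preceq1+m\gamma|C|$, and proves the claim.

*Step 5: summation.* Sum the claim over the clusters that contain a regular point. Steps 1 and 2 give
$$m\preceq K_\gamma+N^{-\epsilon}|\mathcal N|+m\gamma|H|\preceq K_\gamma+(N^{-\epsilon}+N^{-c})m.$$
Hence $K_\gamma\succeq m$. ∎

*Proof of Theorem 3.3.* Define $a_\gamma$ by $\gamma n=(2a_\gamma L)^{(\kappa+1)/2}$, and put $E_\gamma=N^{(1-a_\gamma)_+}$. Let $\zeta$ be the reciprocal of a large integer. We apply the two lemmas on the finite grid $a\in\{\zeta,2\zeta,\dots,1-\zeta\}$, with a sufficiently small $\epsilon$ depending on $\zeta$.

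Lemma C.1, at the largest $a\le a_\gamma-\zeta$, gives $M_\gamma\preceq N^{2\zeta}E_\gamma$. Lemma C.2, at the smallest $a$ with $N^{1-a}\le N^{-\zeta}\min(E_\gamma,\gamma^{-1/\nu})$, gives $K_\gamma\succeq N^{-2\zeta}\min(E_\gamma,\gamma^{-1/\nu})$. If the required grid point does not exist, the bound follows from $M_\gamma\le N$ or $K_\gamma\ge1$. Since $\zeta$ is arbitrary,
$$M_\gamma/K_\gamma\preceq\max\{1,\,M_\gamma\gamma^{1/\nu}\}\qquad\text{uniformly in }\gamma\le\bar\gamma.$$

In cases (a), (b) and (d), the bounds $M_\gamma\le N$ and $\gamma\preceq1/N$ make the right side $\preceq N^{1-1/\nu}=N^\theta$. In case (c), $\nu=\kappa+1$, and Lemma C.1 gives $M_\gamma\gamma^{1/\nu}\preceq M_\gamma^{2/(\kappa+1)}\le N^\theta$.

Splitting $G$ into its clusters lowers $S$ by the between-cluster sum of squares. Centering that sum at the mean of the largest cluster can only increase it, so it is $O(LM_\gamma)$ on $\Omega$. It vanishes if $K_\gamma=1$, and otherwise $K_\gamma\le2(K_\gamma-1)$. Summing over the true groups gives
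$$S(\mathcal G^0)-S(\widehat{\mathcal G}_\lambda)\preceq N^\theta(\widehat K_\lambda-K_0)\qquad\text{uniformly in }\gamma\le\bar\gamma.\tag{C.6}$$

Under the theorem's condition on $\rho_{NT}$, every strict refinement on the path therefore has a larger value of (A.3) than $\mathcal G^0$. A strict coarsening raises $S$ by at least a constant times $N\Delta^2$. It saves at most $pK_0\sigma^{-2}NT\rho_{NT}=o(N\Delta^2)$ in penalty. Proposition 3.1 completes the proof. ∎

*Proof of Corollary 4.1.* For Gaussian regressors, condition on the event $s_N\le C\sqrt{\ln N/T}$, which holds w.p.a.1 for a large constant $C$.

In (i), eventually $NT\rho_{NT}\ge N^\omega$, and Theorem 3.3 applies with $\theta=2/3$. In (ii), $NT\rho_{NT}=N^{\omega+o(1)}$, while $R_N\ge N^{\min(2/3,\,1/2+\omega/4)-o(1)}$. The latter exponent exceeds $\omega$ when $\omega<2/3$, so Theorem 3.2 applies.

The default penalty has $NT\rho_{NT}=N^{(1+\omega)/2+o(1)}$. Comparing this exponent with $2/3$ gives (iii). In (iv), cases (b) and (d) give $\theta\le1/3<1/2$. ∎
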